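\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\title{Universal approximation by time-adaptive SympNets\\ via the implicit function theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-adaptive SympNets take the step size as an input and can therefore learn Hamiltonian dynamics from unevenly spaced observations. Janik and Benner \cite{JB} proved that they approximate the flow of every separable $C^{r+1}$ Hamiltonian in the $C^r$-norm, jointly in the step size and the initial value. We give a short proof of this theorem. It rests on one observation: $m$ steps of the symplectic Euler method solve the same integral equation as the flow, with the upper limit of integration rounded up for the momenta and down for the positions. Rounding changes the integral operator by at most $1/m$ in norm. A single application of the implicit function theorem then gives the convergence of all derivatives up to order $r$.
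\end{abstract}

\noindent\textbf{Keywords:} Hamiltonian systems, SympNets, universal approximation, symplectic Euler method, implicit function theorem

\medskip
\noindent\textbf{Novelty statement:}
\begin{itemize}
\item We reprove \cite[Theorem 4]{JB} under its original hypotheses by exhibiting the flow and its discretizations, locally, as values of one $C^r$ map.
\item The proof needs no Fa\`a di Bruno formula, no local error expansion, no propagation of errors through the layers and no smoothing of the Hamiltonian.
\end{itemize}

\section{Introduction}

Flows of Hamiltonian systems are symplectic, and integrators that share this property are the standard tool for long simulations \cite{HLW}. The SympNets of Jin, Zhang, Zhu, Tang and Karniadakis \cite{Jin} carry this principle over to machine learning by composing trainable shear maps. In the time-adaptive version, also proposed in \cite{Jin}, every shear is scaled by the step size $h$. The main result of Janik and Benner \cite[Theorem 4]{JB} says that these networks approximate the flow of any Hamiltonian $H(p,q)=K(p)+V(q)$ of class $C^{r+1}$, together with its derivatives up to order $r$ in $(h,p,q)$.

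The hard part is to show that $m$ symplectic Euler steps of size $h/m$ converge to the flow in the $C^r$-norm, because the number of composed maps tends to infinity. Janik and Benner smooth the Hamiltonian, estimate the derivatives of the local error in three cases, and apply a composition theorem \cite[Theorem 3]{JB} that is built on the multivariate Fa\`a di Bruno formula and five lemmas.

Shorter proofs of $C^r$ convergence of integrators are known. Brantner and Tyranowski \cite[Theorem 2.3]{BT} combine the Fa\`a di Bruno formula with a discrete Gr\"onwall estimate for each order of differentiation. Deng and Wold \cite[Theorems 3.3 and 3.4]{DW}, following Sch\"ar, obtain uniform convergence by summing local errors and then apply this result repeatedly to variational equations. J\"ager, Koropecki and Tal \cite[Theorem 8.3]{JKT} treat the explicit Euler method in a similar way. These results assume a vector field of class $C^{r+1}$ or smoother, while ours is only $C^r$. To deduce the approximation theorem from them, one must also smooth $H$ and show that the flow depends continuously on the vector field in the $C^r$-topology, cf.\ \cite[Lemma 3.2]{DW}.

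Our aim is to remove the error analysis and the smoothing altogether. We start from the idea of Robbin \cite{Rob}, who rescaled time and obtained the smoothness of a flow from the implicit function theorem on a space of paths. We admit discontinuous paths and make \emph{the integral operator itself} a parameter. The flow and the symplectic Euler method then belong to nearby values of this parameter. Integral equations with rounded time are a familiar description of Euler schemes in stochastic numerics, see e.g.\ \cite{KP}, and it is classical to view a discretization as a perturbed operator equation \cite{Kra}. Our contribution is the combination of these devices with Robbin's argument. The choice of the symplectic Euler method is taken from \cite{JB}, and the final passage from shears to networks from \cite[Theorem 5]{Jin}.

Section~\ref{sec:prep} states the two classical theorems that we quote and proves two calculus lemmas. Section~\ref{sec:euler} contains the new argument. In Section~\ref{sec:nets} we recall the networks, deduce the approximation theorem and discuss the scope of the method. Section~\ref{sec:conc} concludes.

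\section{Preliminaries}\label{sec:prep}

\subsection{Notation}

Let $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. We write $\abs{\cdot}$ for the maximum norm on $\R^n$ and for the induced matrix norm. For a compact set $Z$ and a map $g$ of class $C^r$ near $Z$, put
\[
\norm{g}_{C^r(Z)}:=\sum_{\alpha}\sup_{z\in Z}\abs{D^\alpha g(z)},
\]
where $\alpha$ runs over the multi-indices of order at most $r$. This is the norm of \cite{JB}. For functions of $(h,x)$ it includes the derivatives in $h$. Convergence in $C^r_\loc$ means convergence in this norm for every compact $Z$.

For a finite-dimensional normed space $E$, let $Y(E)$ be the Banach space of bounded Borel functions $y:[0,1]\to E$ with the supremum norm. Functions that agree almost everywhere are \emph{not} identified, so $y\mapsto y(1)$ is a bounded linear map. Elements of $E$ are also regarded as constant functions. The bounded linear operators on a Banach space $Y$, with the operator norm, form the Banach space $\mathcal L(Y)$.

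\subsection{Standard tools}

Besides the uniqueness of solutions of ODEs with a $C^1$ right-hand side, we quote the following two results.

\begin{theorem}[Implicit function theorem {\cite[Section 10.2]{Die}}]\label{the:ift}
Let $X,Y$ be Banach spaces, $r\in\N$ and $F\in C^r(X\times Y;Y)$. Suppose that $F(\xi_0,y_0)=0$ and that $D_yF(\xi_0,y_0)$ has a bounded inverse. Then there is a $C^r$ map $\eta$ from an open neighborhood of $\xi_0$ to $Y$ with $\eta(\xi_0)=y_0$ and $F(\xi,\eta(\xi))\equiv0$.
\end{theorem}

\begin{theorem}[Density of shallow networks {\cite[Theorem 4.1]{Pin}}]\label{the:dense}
Let $k,d\in\N$ and suppose that $\rho\in C^k(\R)$ is not a polynomial. Then the finite sums $z\mapsto\sum_i a_i\rho(w_i^Tz+b_i)$ with $a_i,b_i\in\R$ and $w_i\in\R^d$ are dense in $C^k(\R^d)$ with respect to $C^k_\loc$ convergence.
\end{theorem}

Theorem~\ref{the:dense} takes the place of the density theorem of \cite{HSW}, on which \cite{Jin,JB} rely. The next two facts are also well known, and we include their proofs. The first is a form of the ``omega lemma'', cf.\ \cite[Section 2.4]{AMR}.

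\begin{lem}\label{lem:omega}
Let $r\in\N_0$ and $g\in C^r(\R^n;E)$. Then $N_g:Y(\R^n)\to Y(E)$, $N_g(y):=g\circ y$, is of class $C^r$.
\end{lem}
\begin{proof}
The case $r=0$ holds because $g$ is bounded and uniformly continuous on bounded sets. For $r\geq1$, the mean value inequality and the continuity of $N_{Dg}$ give
\[
\norm{N_g(y+v)-N_g(y)-(Dg\circ y)v}
\leq\norm{v}\sup_{0\leq\theta\leq1}\norm{N_{Dg}(y+\theta v)-N_{Dg}(y)}=o(\norm{v}).
\]
Hence $DN_g(y)$ is pointwise multiplication by $N_{Dg}(y)$. So $DN_g$ is $N_{Dg}$ followed by a bounded linear map, and it is of class $C^{r-1}$ by induction.
\end{proof}

\begin{lem}\label{lem:comp}
Let $r\in\N_0$. If $u_k\to u$ and $v_k\to v$ in $C^r_\loc$, where $u_k,u\in C^r(\R^n;E)$ and $v_k,v\in C^r(\R^n;\R^n)$, then $u_k\circ v_k\to u\circ v$ in $C^r_\loc$.
\end{lem}
\begin{proof}
On a compact set, $v$ and all $v_k$ take values in one closed ball. On this ball $u_k\to u$ uniformly and $u$ is uniformly continuous, which settles $r=0$. For $r\geq1$, apply the induction hypothesis and the product rule to $D(u_k\circ v_k)=(Du_k\circ v_k)\,Dv_k$.
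\end{proof}

\section{Convergence of the symplectic Euler method in the $C^r$-norm}\label{sec:euler}

Let $r,d\in\N$ and $K,V\in C^{r+1}(\R^d)$. The Hamiltonian system of $H(p,q)=K(p)+V(q)$ is
\begin{equation}\label{eq:ode}
\dot x=f(x),\qquad x=(p,q),\qquad f(p,q):=\bigl(-\nabla V(q),\nabla K(p)\bigr),
\end{equation}
with $f$ of class $C^r$. Let $\Phi(h,x)$ be its flow. For $m\in\N$ we set $G_m(h,x):=(p_m,q_m)$, where $(p_0,q_0)=x$ and
\begin{equation}\label{eq:euler}
p_{j+1}=p_j-\frac hm\nabla V(q_j),\qquad q_{j+1}=q_j+\frac hm\nabla K(p_{j+1}).
\end{equation}
The goal of this section is the following statement.

\begin{theorem}\label{the:euler}
Let $T>0$, let $W\subseteq\R^{2d}$ be compact, and suppose that $\Phi$ is defined on $[0,T]\times W$. Then $\Phi$ is of class $C^r$ near this set, and
\[
\lim_{m\to\infty}\norm{G_m-\Phi}_{C^r([0,T]\times W)}=0.
\]
\end{theorem}

To prepare the proof, let $Y:=Y(\R^{2d})$ and split $v\in Y$ as $v=(v_p,v_q)$. We define $A,A_m\in\mathcal L(Y)$ by
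\[
(Av)(s):=\int_0^s v(u)\,du,\qquad
(A_mv)(s):=\left(\int_0^{\lceil ms\rceil/m}v_p(u)\,du,\ \int_0^{\lfloor ms\rfloor/m}v_q(u)\,du\right).
\]
Rounding moves each upper limit by at most $1/m$, so
\begin{equation}\label{eq:norm}
\norm{A_m-A}\leq\frac1m.
\end{equation}
This is the only estimate we need that involves the number of steps. For parameters $(h,x,B)\in\R\times\R^{2d}\times\mathcal L(Y)$ we consider the equation
\begin{equation}\label{eq:fix}
y=x+hB(f\circ y),\qquad y\in Y.
\end{equation}

\begin{lem}\label{lem:round}
Let $y$ solve \eqref{eq:fix}. If $B=A$, then $y(1)=\Phi(h,x)$. If $B=A_m$, then $y(1)=G_m(h,x)$.
\end{lem}
\begin{proof}
If $B=A$, then \eqref{eq:fix} shows that $y$ is continuous, and then that $y'=hf(y)$ and $y(0)=x$. Thus $y(s)=\Phi(sh,x)$.

If $B=A_m$, put $(p_j,q_j):=y(j/m)$, so that $(p_0,q_0)=x$. For $j/m<s<(j+1)/m$ we have $\lceil ms\rceil=j+1$ and $\lfloor ms\rfloor=j$, so \eqref{eq:fix} gives $y(s)=(p_{j+1},q_j)$. Subtracting \eqref{eq:fix} at two consecutive grid points yields
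\[
(p_{j+1},q_{j+1})-(p_j,q_j)=h\int_{j/m}^{(j+1)/m}f(y(s))\,ds=\frac hm f(p_{j+1},q_j),
\]
which is \eqref{eq:euler}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:euler}]
The map
\[
F(h,x,B,y):=y-x-hBN_f(y)
\]
is of class $C^r$ by Lemma~\ref{lem:omega}, since $(h,B,v)\mapsto hBv$ is bounded and trilinear. Fix $(h_0,x_0)\in[0,T]\times W$ and put $y_0(s):=\Phi(sh_0,x_0)$. At the point $(h_0,x_0,A,y_0)$ we have $F=0$ and $D_yF=I-R$, where
\[
(Rv)(s)=h_0\int_0^sDf(y_0(u))\,v(u)\,du.
\]
With $c:=h_0\max_s\abs{Df(y_0(s))}$, repeated integration gives $\abs{(R^kv)(s)}\leq\norm{v}(cs)^k/k!$. Hence $\sum_{k\geq0}R^k$ converges in $\mathcal L(Y)$ and is the inverse of $I-R$.

Theorem~\ref{the:ift} now provides open neighborhoods $O$ of $(h_0,x_0)$ and $\mathcal U$ of $A$, and a $C^r$ map $\eta:O\times\mathcal U\to Y$, such that $\eta(h,x,B)$ solves \eqref{eq:fix}. The endpoint $S(h,x,B):=\eta(h,x,B)(1)$ is of class $C^r$ as well. By \eqref{eq:norm} we have $A_m\in\mathcal U$ for large $m$, and then Lemma~\ref{lem:round} gives
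\begin{equation}\label{eq:key}
\Phi(h,x)=S(h,x,A),\qquad G_m(h,x)=S(h,x,A_m)\qquad\text{for all }(h,x)\in O.
\end{equation}
In particular, $\Phi$ is of class $C^r$ on $O$.

Let $Z\subseteq O$ be a closed ball centered at $(h_0,x_0)$. Each derivative $D^\alpha_{(h,x)}S$ of order at most $r$ is jointly continuous in $(h,x,B)$. Since $Z$ is compact and $A_m\to A$, it follows that $D^\alpha_{(h,x)}S(\cdot,\cdot,A_m)\to D^\alpha_{(h,x)}S(\cdot,\cdot,A)$ uniformly on $Z$. By \eqref{eq:key} this means $\norm{G_m-\Phi}_{C^r(Z)}\to0$. The interiors of finitely many such balls cover $[0,T]\times W$, which proves the claim.
\end{proof}

\section{Approximation theory of time-adaptive SympNets}\label{sec:nets}

\subsection{The networks}

We recall the definitions from \cite{Jin,JB}. The weight matrix is called $M$ here, since $K$ denotes the kinetic energy.

\begin{defi}[TG-SympNets]
Fix an activation function $\sigma:\R\to\R$, acting componentwise on vectors. For $n\in\N$, $M\in\R^{n\times d}$ and $a,b\in\R^n$, let
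\begin{equation}\label{eq:sigma}
\hat\sigma(z)=M^T\diag(a)\,\sigma(Mz+b),\qquad z\in\R^d.
\end{equation}
The associated upper and lower \emph{gradient modules} are
\[
(h,p,q)\mapsto\bigl(p+h\hat\sigma(q),\,q\bigr)\qquad\text{and}\qquad(h,p,q)\mapsto\bigl(p,\,q+h\hat\sigma(p)\bigr).
\]
A \textbf{TG-SympNet} is a map $\psi(h,x)=(u_\ell(h,\cdot)\circ\dots\circ u_1(h,\cdot))(x)$, where $\ell\in\N$ and $u_1,\dots,u_\ell$ are gradient modules, each with its own parameters.
\end{defi}

\begin{defi}[$r$-finite]
The activation $\sigma$ is \textbf{$r$-finite} if $\sigma\in C^r(\R)$ and $0<\int_\R\abs{\sigma^{(r)}(z)}\,dz<\infty$.
\end{defi}

\subsection{The universal approximation theorem}

The following is the statement that TG-SympNets are $r$-uniformly dense on compacta with respect to the flows of separable Hamiltonians.

\begin{theorem}[Approximation theorem for TG-SympNets {\cite[Theorem 4]{JB}}]\label{the:main}
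Let $r,d\in\N$ and let $\sigma$ be $r$-finite. Let $K,V\in C^{r+1}(\R^d)$, $T>0$ and a compact set $W\subseteq\R^{2d}$ be such that the flow $\Phi$ of \eqref{eq:ode} is defined on $[0,T]\times W$. Then for every $\epsilon>0$ there is a TG-SympNet $\psi$ with
\[
\norm{\Phi-\psi}_{C^r([0,T]\times W)}<\epsilon.
\]
\end{theorem}

In \cite{JB} the flow is assumed to exist on $[0,\infty)\times\R^{2d}$, in which case every $T$ and $W$ is admissible.

\begin{proof}
By Theorem~\ref{the:euler} we can fix $m$ with $\norm{\Phi-G_m}_{C^r([0,T]\times W)}<\epsilon/2$.

Let $\rho\in C^{r+1}(\R)$ be an antiderivative of $\sigma$. It is not a polynomial, because $\rho^{(r+1)}=\sigma^{(r)}$ is integrable and not identically zero. The gradient of $\sum_ia_i\rho(w_i^Tz+b_i)$ is the map \eqref{eq:sigma} whose matrix $M$ has the rows $w_i^T$. Theorem~\ref{the:dense}, applied in $C^{r+1}$ to $-V/m$ and $K/m$, therefore yields maps $\hat\sigma_k^V,\hat\sigma_k^K$ of the form \eqref{eq:sigma} with
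\[
\hat\sigma_k^V\to-\frac1m\nabla V,\qquad\hat\sigma_k^K\to\frac1m\nabla K\qquad\text{in }C^r_\loc\text{ as }k\to\infty.
\]
The upper module of $\hat\sigma_k^V$ and the lower module of $\hat\sigma_k^K$ then converge in $C^r_\loc$, as functions of $(h,p,q)$, to the two updates in \eqref{eq:euler}. Let $\psi_k$ be the TG-SympNet that applies this pair of modules $m$ times, starting with the upper one. We regard each module as a map of $\R^{1+2d}$ to itself that leaves $h$ unchanged. Since $m$ is fixed, $2m-1$ applications of Lemma~\ref{lem:comp} give $\psi_k\to G_m$ in $C^r_\loc$. For large $k$ we thus have $\norm{G_m-\psi_k}_{C^r([0,T]\times W)}<\epsilon/2$, and we take $\psi=\psi_k$.
\end{proof}

\subsection{Extensions and limitations}

The proof gives three further facts.
\begin{enumerate}
\item \emph{Activations.} Theorem~\ref{the:main} holds for every non-polynomial $\sigma\in C^r(\R)$, since nothing else about $\sigma$ was used.
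\item \emph{Open domains.} It suffices that $K$ and $V$ are of class $C^{r+1}$ near the $p$- and $q$-projections of the compact set $\Phi([0,T]\times W)$. Indeed, we can multiply them by smooth cutoff functions that equal $1$ near these projections and extend by zero. This does not change $\Phi$ near $[0,T]\times W$.
\item \emph{Rate.} If $K,V\in C^{r+2}$, then $S$ is of class $C^{r+1}$, so its derivatives of order at most $r$ are Lipschitz continuous after shrinking $O$ and $\mathcal U$. Now \eqref{eq:norm} and \eqref{eq:key} give $\norm{G_m-\Phi}_{C^r([0,T]\times W)}\leq C/m$ with $C$ independent of $m$. This is the rate obtained in \cite{JB} for smooth Hamiltonians.
\end{enumerate}

The argument requires an integrator that can be written in the form \eqref{eq:fix}. It does not reprove the general composition theorem \cite[Theorem 3]{JB} or the results on general one-step methods in \cite{BT,DW}, none of which is needed for Theorem~\ref{the:main}. Like the original proof, it gives no bound on the width of the modules.

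\section{Conclusion and Outlook}\label{sec:conc}

We proved the approximation theorem of Janik and Benner by writing the flow and the symplectic Euler method as solutions of one equation, which depends smoothly on an integral operator. Convergence in the $C^r$-norm then follows from $\norm{A_m-A}\leq1/m$. Separability entered only to make the scheme \eqref{eq:euler} a composition of two shears. It would be interesting to know which other structure-preserving architectures arise from rounding an integral operator, since the same argument would apply to them.

\end{document}
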